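\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uz}{\underline{z}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[The Wealth-Threshold Rule For Retirement]{Impact Of Uninsurable Wages And Borrowing Constraints On The Wealth-Threshold Rule For Retirement}
\author{Claude}
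\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the optimal retirement decision is described by a wealth threshold. We first consider an agent with exponential (CARA-type) utility and non-negative consumption, who trades a bond and a stock, and whose log-wage is a diffusion imperfectly correlated with the stock. For all parameter values the threshold rule fails: there is a band of wages at which some agents of intermediate wealth retire, while both the poor and the rich keep working. We then identify the preferences for which the rule is robust. It holds in every market with continuous prices, for all wage and non-labor income processes and under a no-borrowing constraint, if and only if retirement does not lower the marginal utility of consumption. If this condition fails and marginal utility is infinite at zero, as in the Cobb-Douglas model with risk aversion above one, the retirement region can have arbitrarily many components.
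\end{abstract}

\maketitle

\section{Introduction}

Voluntary retirement was added to the consumption and investment problem of Merton \cite{M} by Choi and Shim \cite{CS}, Farhi and Panageas \cite{FP}, Choi et al.\ \cite{CSS}, and Dybvig and Liu \cite{DL}, among others. These models share one prediction, which we call the \emph{threshold rule}: if it is optimal to retire with some wealth, then it is optimal to retire with any larger wealth. For a constant wage and a complete market, Jeon and Koo \cite{JK} obtain the rule for general utility whenever the money value of leisure rises with wealth. Gang et al.\ \cite{GPS} find a bounded retirement interval, with constant incomes, when retirement lowers the quality of life, so that the rich gain from every instant of work. Otherwise they recover the rule. Market frictions have been studied in particular models: see Bensoussan et al.\ \cite{BJP} for unemployment risk, Ha et al.\ \cite{HJO} for borrowing constraints, and Marazzina \cite{Mar}, who derives the free boundary equation for an imperfectly hedgeable wage.

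Our purpose is to determine whether the rule survives such frictions. The closest ideas known to us come from job search. Danforth \cite{Dan} showed that decreasing absolute risk aversion makes richer workers more willing to wait for a better wage, and Lentz and Tran{\ae}s \cite{LT} obtained monotone wealth effects on search effort under additively separable utility.

We use two techniques. One is the dual approach to stopping of Karatzas and Wang \cite{KW}, combined with fictitious completion of the market (He and Pearson \cite{HPe}; Karatzas et al.\ \cite{KLSX}) and with decreasing multipliers for the borrowing constraint (He and Pag\`es \cite{HPa}). The other exchanges the plans of two agents when their wealth paths meet, in the spirit of the coupling of Hobson \cite{Hob} and the lattice arguments of Topkis \cite{Top}. Neither requires smoothness of the value function or existence of an optimal plan.

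Our starting point is the model of Gang and Shin \cite{GS}, with exponential utility, consumption weight $\alpha$, and leisure levels $\underline L<\overline L$ before and after retirement. They show that a constant wage $Y$ has a single critical level $D=\frac{1-\alpha}{\alpha}(\overline L-\underline L)$. The agent follows a wealth threshold if $Y<D$, and never retires otherwise.

We obtain two main results. First, any amount of unspanned diffusive wage risk splits $D$ into two levels $0<\uY<\oY<D$ (Theorem \ref{thm:A}). Below $\uY$ the rich retire, and above $\oY$ nobody does. In between, the retirement region is non-empty, bounded, and bounded away from zero. This holds for all parameter values, although the instantaneous gain from work, measured in money, is non-increasing in wealth. The ratio $\oY/\uY$ can be arbitrarily large (Proposition \ref{prop:wide}).

Second, we characterize the preferences for which the rule holds in all markets with continuous prices and for all incomes (Theorem \ref{thm:B}). The necessary and sufficient condition is that retirement does not lower the marginal utility of consumption. Thus the preferences that produce a drop in consumption at retirement are exactly those for which the rule can fail. Under an Inada condition there is then no bound on the number of components of the retirement region.

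Sections \ref{sec:model} and \ref{sec:opt} set up the problem, and Section \ref{sec:post} records the value of a retiree. Section \ref{sec:pre} gives bounds for the value of a worker. Section \ref{sec:bench} treats a benchmark that describes the very rich, and Section \ref{sec:shift} shows how its free boundary moves at finite wealth. The first result is assembled in Section \ref{sec:ver}, the second is proved in Section \ref{sec:general}, and Section \ref{sec:concl} concludes.

\section{Model}\label{sec:model}

Let $B$ and $B^\perp$ be independent Brownian motions on a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. The bond pays interest $r>0$, and the stock follows $dS_t=S_t(\mu\,dt+\sigma\,dB_t)$ with $\sigma>0$ and $\theta:=(\mu-r)/\sigma>0$. The wage is $Y_t=e^{Z_t}$, where
\[
dZ_t=b(Z_t)\,dt+\nu(Z_t)\,(\rho\,dB_t+\bar\rho\,dB^\perp_t),\qquad Z_0=z,\qquad \bar\rho:=\sqrt{1-\rho^2}.
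\]
We assume only that
\begin{equation}\label{ass}
|\rho|<1,\qquad b,\nu\text{ are Lipschitz},\qquad 0<\inf\nu\le\sup\nu<\infty .
\end{equation}
This covers a geometric Brownian wage and an Ornstein-Uhlenbeck log-wage.

A plan $(c,\pi,\tau)$ consists of a consumption rate $c\ge0$, an amount $\pi$ held in the stock, and a stopping time $\tau\le\infty$ of irreversible retirement. The processes $c,\pi$ are progressively measurable, with $c$ and $\pi^2$ locally integrable. Wealth follows
\begin{equation}\label{wealth}
dX_t=\big(rX_t+\sigma\theta\pi_t-c_t+Y_t\one_{\{t<\tau\}}\big)dt+\sigma\pi_t\,dB_t,\qquad X_0=x>0,
\end{equation}
and the plan is \emph{admissible} if $X\ge0$. Here zero is the natural debt limit, because unspanned shocks can keep the wage arbitrarily low for arbitrarily long.

\section{Optimization problem}\label{sec:opt}

Up to a positive factor, the utility functions of \cite{GS} before and after retirement are
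\[
u_0(c)=-\tfrac1\gamma e^{-\gamma(c-D)},\qquad u_1(c)=-\tfrac1\gamma e^{-\gamma c},\qquad \gamma>0,\quad D=\tfrac{1-\alpha}{\alpha}(\overline L-\underline L)>0 .
\]
With discount rate $\beta>0$, a plan yields
\begin{equation}\label{J}
J=\E\Big[\int_0^\tau e^{-\beta t}u_0(c_t)\,dt+\int_\tau^\infty e^{-\beta t}u_1(c_t)\,dt\Big].
\end{equation}
Let $V(x,z)$ be the supremum of $J$ over admissible plans, and $G(x)$ the supremum over those with $\tau=0$. The \emph{retirement region} at the current wage $Y$ and the \emph{reservation wage} at wealth $x$ are
\[
\cR(Y):=\{x>0:V(x,\ln Y)=G(x)\},\qquad Y^*(x):=\sup\{Y:x\in\cR(Y)\},
\]
with $\sup\emptyset=0$. By the comparison theorem for one-dimensional SDEs, raising $z$ raises the whole wage path and keeps every plan admissible. So $V$ is non-decreasing in $z$. Hence immediate retirement is optimal if $Y<Y^*(x)$, and it is not optimal if $Y>Y^*(x)$.

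Let $\tilde u_i(y):=\sup_{c\ge0}(u_i(c)-cy)$, with maximizer $I_i(y)=-\tilde u_i'(y)$, and let $\Delta:=\tilde u_1-\tilde u_0$. The ratio $\Delta(y)/y$ is the money value of leisure at marginal utility $y$. With $\hat u(y):=\frac y\gamma(\ln y-1)$,
\begin{equation}\label{conj}
\tilde u_1(y)\le\hat u(y),\qquad \tilde u_0(y)\le\hat u(y)-Dy,\qquad\text{with equalities for }y\le1 .
\end{equation}
The function $\Delta$ is positive, concave and bounded, and $\Delta(y)\le Dy$. Below, $C$ denotes a constant that may change from line to line.

\section{Value function for post-retirement}\label{sec:post}

Let $m_-<0<1<m_+$ be the roots of $q(j):=\frac12\theta^2j(j-1)+(\beta-r)j-\beta$. We abbreviate
\[
m:=m_+,\quad n:=m_+-1,\quad a:=\gamma r,\quad \kappa:=\frac{\beta-r+\theta^2/2}{r},\quad K:=\frac{1-m_-}{a\,m\,n\,(m-m_-)}>0 .
\]
A retiree who could consume negative amounts would have the value and the dual value
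\[
G_\infty(x):=-\tfrac1a e^{-ax-\kappa},\qquad \hat G(y):=\tfrac ya(\ln y+\kappa-1).
\]
For $c\ge0$, Gang and Shin \cite[Section 4]{GS} show that $G(x)$ is attained and equals $\min_{y>0}(\tilde G(y)+xy)$, where
\begin{equation}\label{Gt}
\tilde G(y)=\begin{cases}\hat G(y)-Ky^{m},& y\le1,\\[2pt]
\dfrac{n\,y^{m_-}}{a\,m_-(m_--1)(m-m_-)}-\dfrac1{\gamma\beta},& y>1,\end{cases}
\end{equation}
is a decreasing $C^3$ solution of $\frac12\theta^2y^2\tilde G''+(\beta-r)y\tilde G'-\beta\tilde G+\tilde u_1=0$. Their budget inequality is unaffected by the extra noise $B^\perp$, and it applies from any stopping time. Thus $G(X_\tau)$ is the best continuation utility at retirement.

\begin{lemma}\label{lem:G}
(i) $-\frac1{\gamma\beta}<\tilde G<0$, $\;0<y\tilde G''(y)<\frac1a$, and $\tilde G\le\hat G$.\\
(ii) $G\in C^3((0,\infty))$, $G'>0>G''$, $G'(0+)=\infty$, and $\beta G=\tilde u_1(G')+rxG'-\frac12\theta^2(G')^2/G''$.\\
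(iii) $e^{ax+\kappa}G'(x)\to1$ and $G(x)/G_\infty(x)\to1$ as $x\to\infty$.
\end{lemma}

\begin{proof}
(i) The first two claims are read off \eqref{Gt}. Since $y\hat G''=1/a$, the function $\hat G-\tilde G$ is convex. It equals $Ky^m$ near $0$, so it is positive.

(ii) This is the Legendre transform of the properties of $\tilde G$.

(iii) For large $x$, $y=G'(x)$ solves $ax+\kappa=-\ln y+aKmy^n$. This gives the first limit, and the second follows by integration.
\end{proof}

\section{Bounds for the original problem}\label{sec:pre}

Fix a continuous function $\lambda(z)$, to be read as a price for the risk $B^\perp$. The associated dual process is
\begin{equation}\label{y}
dy_t=y_t\big[(\beta-r)\,dt-\theta\,dB_t-\lambda(Z_t)\,dB_t^\perp\big].
\end{equation}
For a function $\Psi(y,z)$, put
\begin{align*}
\cM\Psi&:=\tfrac12(\theta^2+\lambda^2)y^2\Psi_{yy}-\nu(\rho\theta+\bar\rho\lambda)y\Psi_{yz}+\tfrac12\nu^2\Psi_{zz}+(\beta-r)y\Psi_y+b\Psi_z-\beta\Psi,\\
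\cN\Psi&:=\cM\Psi+\tilde u_0(y)+e^zy .
\end{align*}
Closures and boundaries are taken in $(0,\infty)\times\R$. We call $\Psi\in C(\overline\cO)$ a \emph{supersolution} on an open set $\cO$ if its gradient is locally Lipschitz in $\cO$, $\Psi\ge\tilde G$, and $\cN\Psi\le0$ almost everywhere in $\cO$.

\begin{lemma}\label{lem:upper}
Let $\Psi_0$ be a supersolution on $\cO_0=\{z<z_0\}$, where $z_0\le\infty$, with $\Psi_0(\cdot,z_0)\ge0$ if $z_0<\infty$. Let $\Psi_1$ be a supersolution on $\cO_1\subset\cO_0$, with $\Psi_1\ge\Psi_0$ on $\partial\cO_1$. Then
\[
V(x,z)\le\Psi_1(y,z)+xy\qquad\text{for }x>0,\ (y,z)\in\cO_1 .
\]
In particular, $V(x,z)=G(x)$ if $y=G'(x)$, $(y,z)\in\cO_1$ and $\Psi_1(y,z)=\tilde G(y)$.
\end{lemma}

\begin{proof}
Fix an admissible plan and start \eqref{y} at $y$. Let $J_t$ be the conditional expected utility remaining at time $t$, discounted to time $t$. It is bounded and negative, and $J_\tau\le G(X_\tau)$. Moreover, $e^{-\beta t}J_t+\int_0^te^{-\beta s}u_0(c_s)\,ds$ is a martingale up to $\tau$. For a supersolution $\Psi$ on $\cO$, let
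\[
M^\Psi_t:=e^{-\beta t}\big(\Psi(y_t,Z_t)+y_tX_t-J_t\big)\ge-\frac{e^{-\beta t}}{\gamma\beta}.
\]
If $\Psi$ is $C^2$, the drift of $M^\Psi$ before $\tau$ is
\[
e^{-\beta t}\big(\cM\Psi+y_t(Y_t-c_t)+u_0(c_t)\big)\le e^{-\beta t}\cN\Psi\le0 .
\]
In general, the mollifications of $\Psi$ satisfy $\cN\Psi\le o(1)$ uniformly on compact sets, because the coefficients are continuous and the second derivatives are locally bounded. So $M^\Psi$ is a supermartingale until the agent retires or $(y_t,Z_t)$ leaves a given compact subset of $\cO$.

Let $T_\cO$ be the minimum of $\tau$ and the exit time from $\cO$. Exhausting $\cO$ by compact sets and using Fatou's lemma, we find that $M^\Psi\ge0$ up to $T_\cO$, provided $M^\Psi_{T_\cO}\ge0$ on $\{T_\cO<\infty\}$. At retirement this proviso holds, since $\Psi+y_\tau X_\tau\ge G(X_\tau)\ge J_\tau$. For $\Psi_0$ it also holds when $Z$ reaches $z_0$. Hence $M^{\Psi_0}\ge0$ up to $T_{\cO_0}$. As $\Psi_1\ge\Psi_0$ on $\partial\cO_1$, the proviso holds for $\Psi_1$ as well, and $M_0^{\Psi_1}\ge0$ is the claim.
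\end{proof}

Explicit plans give bounds in the other direction. Let $z_D:=\ln D$.

\begin{lemma}\label{lem:lower}
$Y^*(x)\to0$ as $x\downarrow0$, and $\sup_{[x_1,x_2]}Y^*<D$ whenever $0<x_1<x_2<\infty$.
\end{lemma}

\begin{proof}
Let the worker use the locally Lipschitz feedback controls $c=I_0(G'(x))$ and $\sigma\pi=-\theta G'(x)/G''(x)$. Let $\mathcal A$ be the generator of $(X,Z)$ minus $\beta$. By Lemma \ref{lem:G}(ii), $\mathcal AG+u_0(c)=e^zG'-\Delta(G')$. Suppose that $\psi$ is $C^2$ on a compact rectangle in $(0,\infty)\times\R$, that $\psi\le0$ on its boundary, and that
\begin{equation}\label{sub}
\mathcal A\psi+e^zG'-\Delta(G')>0
\end{equation}
on it. Retiring at the exit time and applying Dynkin's formula, we get $V>G+\psi$ in the interior. The choice $\psi=0$ gives $Y^*(x)\le\Delta(G'(x))/G'(x)$, which tends to $0$ as $x\downarrow0$.

For the second claim, use the rectangle $[x_1/2,2x_2]\times[z_D-2\varepsilon,z_D+5\varepsilon]$ and
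\[
\psi=\varepsilon^3G'(x)\big(Q(v)-\Theta(x)\big),\qquad v=\frac{z-z_D}{\varepsilon},\qquad Q(v)=\frac{D\,(v+2)^2(5-v)}{3\nu(z_D)^2}.
\]
Here $\Theta\ge0$ is smooth, vanishes on $[x_1,x_2]$, and exceeds $\max_{[-2,5]}Q$ at $x_1/2$ and $2x_2$. Since $\Delta(y)\le Dy$, the left-hand side of \eqref{sub} is at least
\[
\varepsilon G'(x)\big(\tfrac12\nu(z_D)^2Q''(v)+Dv\big)+O(\varepsilon^2)=\tfrac13\varepsilon DG'(x)+O(\varepsilon^2).
\]
This is positive for small $\varepsilon$. As $Q(-1)>0$, we obtain $Y^*\le De^{-\varepsilon}$ on $[x_1,x_2]$.
\end{proof}

\section{Benchmark case (unconstrained consumption)}\label{sec:bench}

If the sign constraints on $c$ and $X$ are dropped, the ansatz $G_\infty(x+f(z))$ leads to the variational inequality $\max\{\cE f,-f\}=0$, where
\[
\cE f:=\tfrac12\nu^2\big(f''-k(f')^2\big)+\tilde bf'-rf+e^z-D,\qquad k:=a\bar\rho^2>0,\qquad \tilde b:=b-\rho\theta\nu .
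\]
This is a real option problem without wealth effects, of the kind studied by Miao and Wang \cite{MW}. We need only the following facts about the ODE.

\begin{proposition}\label{prop:F}
There are $\uz<z_D$ and a $C^2$ solution $F$ of $\cE F=0$ on a neighborhood of $[\uz,\infty)$ with the following properties.\\
(i) $F(\uz)=F'(\uz)=0<F''(\uz)$, and $F'>0$ on $(\uz,\infty)$.\\
(ii) Every $z\in(\uz,z_D]$ lies in a bounded open interval on which $\cE f=0$ has a positive solution, $C^2$ up to the endpoints and vanishing there.\\
(iii) $\limsup_{z\to\infty}F(z)/z^2=\infty$.
\end{proposition}

\begin{proof}
For $s\le z_D$, let $f_s$ be the maximal solution with $f_s(s)=f_s'(s)=0$. Then $p:=f_s'$ satisfies
\begin{equation}\label{p}
p'=(kp-2\tilde b/\nu^2)\,p+2R/\nu^2,\qquad R:=rf_s+D-e^z .
\end{equation}

\emph{Step 1: a dichotomy.} Let $s<z_D$, so that $p>0$ just to the right of $s$. Suppose that $p$ has a first zero $z'>s$. Then $R(z')\le0$, so $z'>z_D$, and $R'(z')<0$. To the right of $z'$, variation of constants in \eqref{p} gives $p<0$ as long as $R<0$, and $p<0$ gives $R'<0$. Hence both inequalities persist. There is no blow-up, since $p'\ge-C(1+|p|+|f_s|)$ on bounded intervals. For large $z$, \eqref{p} gives $p'\le-1$ whenever $-1\le p\le0$, so eventually $p\le-1$. Thus $f_s$ is positive on an interval $(s,s')$ with $z_D<s'<\infty$, and negative beyond $s'$. The same sign argument shows that $f_{z_D}'<0$ to the right of $z_D$.

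Let $\cS$ be the set of $s<z_D$ such that $f_s'(z)<0$ for some $z>s$. By continuous dependence, $\cS$ is open and non-empty. If $s<z_D$ and $s\notin\cS$, then $f_s'>0$ to the right of $s$.

\emph{Step 2: $\cS$ is bounded below.} If $\cE\bar f\le0$, then $f_s-\bar f$ has no positive interior maximum, because $r>0$. Since $k>0$, we have $\cE(e^z+C_0)\le0$ on $\R$ for a large $C_0>0$. Therefore
\begin{equation}\label{apriori}
f_s(z)\le e^z+C_0\qquad\text{for }s\in\cS,\ z\ge s .
\end{equation}
For $s<z_D-1$, let $\ell(z):=\ln\frac{z_D-s}{z_D-z}$ on $[s,z_D-1]$. The functions $\ell'$, $\ell''$ and $\tilde b\ell'$ are bounded independently of $s$. So
\[
\cE(\varepsilon\ell^2)\le\varepsilon(C+C\ell-r\ell^2)-D(1-e^{-1})<0
\]
for some $\varepsilon>0$ independent of $s$. Suppose that $s\in\cS$ and $\varepsilon\ln^2(z_D-s)\ge D+C_0$. Then \eqref{apriori} and the maximum principle give $f_s\le\varepsilon\ell^2$ on $[s,z_D-1]$. Both functions vanish at $s$ together with their first derivatives, so $0=\cE f_s(s)\le\cE(\varepsilon\ell^2)(s)<0$. This is impossible.

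\emph{Step 3: proof of (i) and (ii).} Put $\uz:=\inf\cS$ and $F:=f_{\uz}$. Step 1 gives (ii). Since $\uz\notin\cS$, we have $F'>0$ to the right of $\uz$. Letting $s\downarrow\uz$ in \eqref{apriori} gives $F\le e^z+C_0$ there. On bounded intervals, \eqref{p} then yields $(\ln(1+F'))'\le C(1+F')$, and the right-hand side has a bounded integral. So $F$ exists on all of $[\uz,\infty)$, and (i) follows.

\emph{Step 4: proof of (iii).} Suppose that $F\le C(1+z^2)$. For large $z$, \eqref{p} gives $F''\le-1$ whenever $F'\le e^{z/3}$. If the latter inequality held at one large $z$, it would persist and $F'$ would become negative. Thus $F'>e^{z/3}$ eventually, contradicting the quadratic bound.
\end{proof}

Set $\uY:=e^{\uz}\in(0,D)$. Above this wage, all sufficiently rich agents work.

\begin{proposition}\label{prop:rich}
$\limsup_{x\to\infty}Y^*(x)\le\uY$.
\end{proposition}

\begin{proof}
Fix $z\in(\uz,z_D]$. Take $f$ from Proposition \ref{prop:F}(ii), and let $T$ be the exit time of $Z$ from its interval. Up to $T$, let $X^0$ solve the worker's equation \eqref{wealth} with $X_0^0=0$ and
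\[
c^0_t=D+r\,\Xi_t+\kappa/\gamma,\qquad \sigma\pi^0_t=\theta/a-\rho\,\nu(Z_t)f'(Z_t),\qquad \Xi_t:=X^0_t+f(Z_t).
\]
Here $c^0$ may be negative, and $u_0$ is extended by its formula. The equation $\cE f=0$ gives
\[
d\Xi_t=\big(\tfrac12k\nu^2(f')^2+\theta^2/a-\kappa/\gamma\big)dt+(\theta/a)\,dB_t+\bar\rho\nu f'\,dB^\perp_t .
\]
By It\^o's formula, $e^{-\beta t}G_\infty(\Xi_t)=G_\infty(f(z))\,e^{-rt}M_t$, where $M$ is an exponential martingale with bounded integrands. Also $u_0(c^0_t)=rG_\infty(\Xi_t)$. Hence $\int_0^te^{-\beta s}u_0(c_s^0)\,ds+e^{-\beta t}G_\infty(\Xi_t)$ is a martingale up to $T$.

Let $\tau:=T\wedge t_0\wedge\inf\{t:|X^0_t|\ge N\}$. Since $f$ is bounded and $f(Z_T)=0$,
\[
\E\Big[\int_0^\tau e^{-\beta t}u_0(c^0_t)\,dt+e^{-\beta\tau}G_\infty(X^0_\tau)\Big]\ge G_\infty(f(z))-C\,\E\big[e^{-r\tau}M_\tau\one_{\{\tau<T\}}\big].
\]
The last expectation tends to $0$ as $N\to\infty$ and then $t_0\to\infty$. Fix $N$ and $t_0$ so that the left-hand side exceeds $G_\infty(0)$.

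Up to $\tau$, the processes $c^0$ and $X^0$ are bounded. For large $x$, the plan $(rx+c^0,\pi^0,\tau)$, continued optimally after $\tau$, is therefore admissible, with wealth $x+X^0$ up to $\tau$. By Lemma \ref{lem:G}(iii), $e^{ax}J$ converges to the left-hand side above, while $e^{ax}G(x)\to G_\infty(0)$. So $V(x,z)>G(x)$ for all large $x$.
\end{proof}

\section{Displacement of the free boundary}\label{sec:shift}

We now show that an agent with large but finite wealth retires at wages strictly above $\uY$. Let
\[
F_+:=F\,\one_{[\uz,\infty)},\qquad \lambda:=a\bar\rho\,\nu F_+',\qquad \Psi_0(y,z):=\hat G(y)+yF_+(z).
\]
A direct computation using \eqref{conj} gives, for a function $f(z)$,
\begin{align}
\cN(\hat G+yf)&\le y\Big\{\cE f+\tfrac1{2a}(\lambda-a\bar\rho\nu f')^2\Big\},\label{N}\\
\cM(y^jf)&=y^jL_jf,\label{L}
\end{align}
where
\[
L_jf:=\tfrac12\nu^2f''+\big(b-j\nu(\rho\theta+\bar\rho\lambda)\big)f'+\big(q(j)+\tfrac12j(j-1)\lambda^2\big)f .
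\]
By \eqref{N} and Lemma \ref{lem:G}(i), $\Psi_0$ is a supersolution on $(0,\infty)\times\R$.

The term $-Ky^m$ in \eqref{Gt} is the retiree's cost of the constraint $c\ge0$. Since $q(m)=0$, the zeroth-order coefficient of $L_m$ is $\frac12mn\lambda^2$. It is positive on $(\uz,\infty)$ because the wage is not spanned, and the next lemma rests on this sign.

\begin{lemma}\label{lem:gh}
There are $\varepsilon>0$, $z_1>\uz$ and $g,h\in C^2(\R)$ such that
\begin{align*}
&L_mg=\varepsilon,&&g(\uz)=1,&&g'(\uz)=\varepsilon,&&g(z_1)<0,\\
&L_{m+\varepsilon}h=-\varepsilon,&&h(\uz)=0,&&h'(\uz)=1,&&h>0\text{ on }(\uz,z_1].
\end{align*}
\end{lemma}

\begin{proof}
The solutions of these initial value problems depend continuously on $\varepsilon$ in $C^1$ on compact sets. So it suffices to find $z_1$ for $\varepsilon=0$. Let
\[
\varsigma(z):=\exp\Big(2mkF(z)-\int_{\uz}^z\frac{2(b-m\rho\theta\nu)}{\nu^2}\,dv\Big)\ge\exp\big(2mkF(z)-C(1+z^2)\big),\qquad z\ge\uz .
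\]
As $F$ is increasing, Proposition \ref{prop:F}(iii) shows that $\varsigma\ge1$ on infinitely many disjoint unit intervals. Thus $\int_{\uz}^\infty\varsigma\,dz=\infty$. The equation $L_mg=0$ reads
\[
(g'/\varsigma)'=-mn\lambda^2g/(\nu^2\varsigma).
\]
If $g$ stayed positive, then $g'/\varsigma$ would be below a negative constant on $[\uz+1,\infty)$, forcing $g\to-\infty$. So $g$ has a first zero $z'>\uz$, at which it changes sign. By Sturm's separation theorem, $h>0$ on $(\uz,z']$. Take $z_1$ slightly larger than $z'$.
\end{proof}

\begin{proposition}\label{prop:super}
There are $0<\bar y_1<\bar y\le1$, $c_0>0$, and a supersolution $\Psi_1$ on $\cO_1:=(0,\bar y)\times(-\infty,z_1)$ such that $\Psi_1\ge\Psi_0$ on $\partial\cO_1$ and
\[
\Psi_1(y,z)=\tilde G(y)\qquad\text{for }y\le\bar y_1,\ z\le\uz+c_0y^n .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: constants.} Choose $\delta,c_1>0$ such that $\uz+\delta<z_1$, $F''>0$ on $U:=[\uz-\delta,\uz+\delta]$, and $\frac{\lambda^2}{2a}+e^z-D\le-c_1$ for all $z\le\uz+\delta$. By \eqref{conj} and Lemma \ref{lem:G}(i),
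\begin{equation}\label{stop}
\cN\tilde G=\tfrac12\lambda^2y^2\tilde G''+(e^z-D)y\le-c_1y\qquad\text{for }y\le1,\ z\le\uz+\delta .
\end{equation}
Let $\chi\ge0$ be smooth on $[0,1]$, with $\chi=0$ on $[0,\frac12]$ and $\chi(1)=K\max_{[\uz,z_1]}g\ge K$. There is a constant $C_1$, independent of $\bar y$, such that
\[
\big|\cM\big(y^m\chi(y/\bar y)\big)\big|\le C_1y^m\one_{\{y\ge\bar y/2\}}\qquad\text{on }\cO_1 .
\]
Fix $A>\max\{\varepsilon K,\,2^\varepsilon C_1/\varepsilon\}$. The number $\bar y$ will be chosen last, and the constants $C$ below do not depend on it.

\emph{Step 2: construction.} For $y\le\bar y$ and $\uz-\delta\le z\le z_1$, let
\[
\phi(y,z):=F(z)+y^n\big\{K(1-g(z))+A(y/\bar y)^\varepsilon h(z)\big\}.
\]
For small $\bar y$, $\phi_{zz}$ lies between two positive constants on $U$, and
\begin{equation}\label{slope}
\phi(y,\uz)=0,\qquad \phi_z(y,\uz)=y^n\big(A(y/\bar y)^\varepsilon-\varepsilon K\big).
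\end{equation}
So $\phi(y,\cdot)$ has a unique minimizer $\omega(y)$ on $U$. It is interior and satisfies $|\omega(y)-\uz|\le Cy^n$. By the implicit function theorem, $\omega$ is $C^1$ and $|y\omega'|\le Cy^n$. The minimum $\phi_*(y):=\phi(y,\omega(y))\le0$ satisfies $\phi_*'=\phi_y$ and $\phi_*''=\phi_{yy}+\phi_{yz}\omega'$, evaluated at $z=\omega(y)$. Since $F$, $F'$, $1-g$ and $h$ vanish at $\uz$,
\begin{equation}\label{min}
|\phi_*|+|y\phi_*'|+|y^2\phi_*''|\le Cy^{2n}.
\end{equation}
Define
\[
\Psi_1(y,z):=\tilde G(y)+y\big(\phi(y,z)-\phi_*(y)\big)\one_{\{z>\omega(y)\}}+y^m\chi(y/\bar y).
\]
The function $\phi-\phi_*$ and its gradient vanish on the curve $z=\omega(y)$, so the gradient of $\Psi_1$ is locally Lipschitz. We have $\phi\ge\phi_*$ on $U$, and $\phi\ge F(\uz+\delta)-C\bar y^n>0$ on $[\uz+\delta,z_1]$ for small $\bar y$. Hence $\Psi_1\ge\tilde G+y^m\chi(y/\bar y)\ge\tilde G$.

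\emph{Step 3: the differential inequality.} For $z<\omega(y)$, \eqref{stop} gives $\cN\Psi_1\le-c_1y+C_1y^m\le0$ if $\bar y$ is small. For $z>\omega(y)$,
\[
\Psi_1=(\hat G+yF)-Ky^mg+A\bar y^{-\varepsilon}y^{m+\varepsilon}h-y\phi_*+y^m\chi(y/\bar y).
\]
In this region $\lambda-a\bar\rho\nu F'$ vanishes if $z\ge\uz$, and is $O(y^n)$ otherwise. By \eqref{N}, \eqref{L} and \eqref{min},
\[
\cN\Psi_1\le\big(Cy^{n}-\varepsilon K\big)y^m+\big(C_1\one_{\{y\ge\bar y/2\}}-\varepsilon A(y/\bar y)^\varepsilon\big)y^m .
\]
The first bracket is negative for small $\bar y$, and the second is negative by the choice of $A$. We now fix $\bar y$.

\emph{Step 4: the boundary.} For $y\le1$ we have $\Psi_0=\tilde G+Ky^m+yF_+$. At points with $z>\omega(y)$ and $z\ge\uz$, the inequalities $h\ge0$ and $\phi_*\le0$ give
\[
\Psi_1-\Psi_0\ge y^m\big(\chi(y/\bar y)-Kg(z)\big).
\]
The right-hand side is non-negative if $z=z_1$ or $y=\bar y$. Since $A>\varepsilon K$, \eqref{slope} gives $\omega(\bar y)<\uz$. So only the boundary points with $y=\bar y$ and $z<\uz$ remain. There, $\Psi_1-\Psi_0\ge\bar y^m(\chi(1)-K)\ge0$.

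\emph{Step 5: the contact set.} Choose $\bar y_1\le\bar y/2$ with $A(\bar y_1/\bar y)^\varepsilon\le\varepsilon K/2$. For $y\le\bar y_1$, \eqref{slope} gives $\phi_z(y,\uz)\le-\varepsilon Ky^n/2$. Hence $\omega(y)\ge\uz+c_0y^n$ for some $c_0>0$, and $\Psi_1=\tilde G$ for $z\le\omega(y)$.
\end{proof}

\section{Verification and summary}\label{sec:ver}

\begin{theorem}[Failure of the threshold rule]\label{thm:A}
Assume \eqref{ass}, and let $\beta,\gamma,r,\theta,D>0$ be arbitrary. Then
\[
\lim_{x\downarrow0}Y^*(x)=0,\qquad \lim_{x\to\infty}Y^*(x)=\uY,
\]
and there is $c_*>0$ such that
\begin{equation}\label{hump}
Y^*(x)\ge\uY+c_*e^{-\gamma r(m_+-1)x}\qquad\text{for all large }x .
\end{equation}
The number $\oY:=\sup_{x>0}Y^*(x)$ satisfies $0<\uY<\oY<D$, and the following hold.\\
(i) If $Y\le\uY$, then $\cR(Y)$ contains all sufficiently large $x$.\\
(ii) If $\uY<Y<\oY$, then $\cR(Y)$ is non-empty and lies in a compact subset of $(0,\infty)$.\\
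(iii) If $Y>\oY$, then $\cR(Y)$ is empty.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:upper}, with $z_0=\infty$, to the functions $\Psi_0,\Psi_1$ of Section \ref{sec:shift}. It gives $\ln Y^*(x)\ge\uz+c_0G'(x)^n$ for large $x$. Together with Lemma \ref{lem:G}(iii), this proves \eqref{hump}, and hence $\oY>\uY$. The two limits follow from Lemma \ref{lem:lower}, Proposition \ref{prop:rich} and \eqref{hump}. Both limits are smaller than $D$, so Lemma \ref{lem:lower} also gives $\oY<D$. Statements (i)--(iii) follow by comparing $Y$ with $Y^*(x)$.
\end{proof}

Although the proof is perturbative, the band $(\uY,\oY)$ need not be narrow.

\begin{proposition}[Width of the band]\label{prop:wide}
Let $b,\nu$ be constants with $\mu_Y:=\tilde b+\nu^2/2>0$, and let $r\downarrow0$ with $\beta,\gamma,\theta,\rho,D$ fixed. Then $\uY\to0$, while $\oY$ stays bounded away from $0$. Thus every sufficiently low wage falls under case (ii) of Theorem \ref{thm:A} once $r$ is small.
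\end{proposition}

\begin{proof}
Fix $s<z_D$, and put $\vartheta:=2\tilde b/\nu^2>-1$. For $r=0$ we have $k=0$, and $\cE f=0$ becomes $(e^{\vartheta z}f')'=2\nu^{-2}e^{\vartheta z}(D-e^z)$. The right-hand side integrates to $-\infty$, so $f_s'$ becomes negative. By continuous dependence, $s\in\cS$ for small $r$. Hence $\uz\to-\infty$.

For the second claim, take $\lambda=0$ and $r\le1$. Choose $j>0$ with $\frac12\nu^2j^2+bj\le\beta$. For any $z_0\in\R$,
\[
\Psi_0:=\tilde G(y)+\frac{e^{j(z-z_0)}}{\gamma\beta}+\frac{y\,(e^{z_0}-e^z)}{\mu_Y}
\]
satisfies $\cN\Psi_0\le-\Delta(y)<0$ and $\Psi_0\ge\tilde G$ for $z<z_0$, and $\Psi_0(\cdot,z_0)\ge0$. On the rectangle $\cO_1:=\{|y-\frac12|<\frac14,\ |z-z_*|<1\}$, let
\[
\Psi_1:=\tilde G(y)+\delta\big(16(y-\tfrac12)^2+(z-z_*)^2\big).
\]
Then $\cN\Psi_1\le C\delta+(e^z-D)y$, with $C$ independent of $r$ and $z_*$. Choose $\delta=D/(8C)$, then $z_0$ with $e^{z_0}\le\frac12\min\{D,\mu_Y\delta\}$, and then $z_*<z_0-1$ with $e^{j(z_*+1-z_0)}\le\gamma\beta\delta/2$. Now $\Psi_1$ is a supersolution, and $\Psi_1\ge\tilde G+\delta\ge\Psi_0$ on $\partial\cO_1$. Lemma \ref{lem:upper} at $(\frac12,z_*)$ gives $\oY\ge e^{z_*}$, and $z_*$ does not depend on $r$.
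\end{proof}

\begin{remark}[Spanned wages]
Suppose instead that $B$ generates the filtration, that the wage has finite present value, and that the agent faces only the lifetime budget constraint. Let $H_t:=e^{-(r+\theta^2/2)t-\theta B_t}$. For a fixed $\tau$, the martingale method gives the value
\[
V^\tau(x)=\inf_{y>0}\big(\tilde G(y)+xy+yN(y)\big),\qquad N(y):=\E\int_0^\tau H_t\Big(Y_t-\frac{\Delta(ye^{\beta t}H_t)}{ye^{\beta t}H_t}\Big)dt .
\]
As in \cite{JK}, $N$ is non-decreasing. Let $V^\tau(x)\le G(x)$, $x'>x$ and $y'=G'(x')$. If $N(y')\le0$, then $V^\tau(x')\le G(x')$. Otherwise the infimum at $x$ may be restricted to $y<y'$, so $V^\tau(x')\le G(x)+y'(x'-x)\le G(x')$. Hence the threshold rule holds for every spanned wage.
\end{remark}

\begin{remark}[Economic interpretations]
An agent who works at a wage below $D$ bears a running loss in order to keep a claim on uncertain future wages. Wealth affects this choice in two ways. It raises the money value of leisure $\Delta(y)/y$, which favors retirement. It also raises the risk tolerance $y\tilde G''(y)$, which favors keeping the claim. The first effect stops once $y\le1$. The second never stops, because the constraint $c\ge0$ may bind in the future. So the poor work because they need the wage, and the rich work because they can bear its risk.
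\end{remark}

\section{Properties of the retirement region under general utility}\label{sec:general}

We now let $u_0\le u_1$ be any continuous functions from $[0,\infty)$ to $[-\infty,\infty)$ that are finite on $(0,\infty)$. An \emph{environment} consists of a filtered probability space (usual conditions, $\mathcal F_0$ trivial), a continuous vector semimartingale $R$ of excess returns, and three progressively measurable, locally integrable processes. These are an interest rate $r_t$, a wage $Y_t\ge0$, and a non-labor income $P_t\ge0$ received throughout life. A pension fits this form, with $Y$ the excess of pay over the pension. For a predictable, $R$-integrable portfolio $\pi$,
\[
dX_t=\big(r_tX_t+P_t+Y_t\one_{\{t<\tau\}}-c_t\big)dt+\pi_t\cdot dR_t ,
\]
and admissibility again means $X\ge0$. We define $J$, $V(x)$ and $G(x)$ as in Section \ref{sec:opt}. We consider only environments in which $\E\int_0^\infty e^{-\beta t}u_1(c_t)^+dt<\infty$ for all admissible plans, and $V,G$ are finite on $(0,\infty)$. The \emph{threshold rule holds} if $\cR:=\{x>0:V(x)=G(x)\}$ is empty or an upper half-line.

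The first result requires neither concavity nor a Markov structure.

\begin{proposition}[The richer agent retires first]\label{prop:swap}
Suppose that $u_1-u_0$ is non-decreasing on $(0,\infty)$. Then $V-G$ is non-increasing in every environment. Moreover, if optimal plans exist for $x<x'$, they can be chosen so that their retirement times satisfy $\tau'\le\tau$ almost surely.
\end{proposition}

\begin{proof}
Take admissible plans $(c,\pi,\tau)$ for $x$ and $(c',\pi',\tau')$ for $x'>x$, with finite utilities and wealth processes $X,X'$. We modify them so that the richer agent retires first and the sum of the utilities does not decrease.

Let $T_1:=\inf\{t:X_t=X_t'\}$. On $\{T_1<\tau\wedge\tau'\}$, let both agents continue with whichever plan has the larger conditional expected utility at $T_1$. Neither agent loses. Since wealth is continuous, we may thus assume that $X_\tau\le X'_\tau$ on $\{\tau<\tau'\}$.

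On $\{\tau<\tau'\}$ we exchange the two retirement times. From time $\tau$ on, let
\[
d\Lambda_t=\big(r_t\Lambda_t+Y_t\one_{\{t<\tau'\}}+(c_t-c_t')^+\big)dt,\quad \Lambda_\tau=0,\qquad T_2:=\inf\{t\ge\tau:\Lambda_t\ge X_t'-X_t\}.
\]
On $[\tau,T_2)$ each agent keeps her portfolio, the poorer one consumes $c\wedge c'$, and the richer one consumes $c\vee c'$. Their wealth processes are then $X+\Lambda$ and $X'-\Lambda$, and both lie between $X$ and $X'$. If $T_2<\infty$, they equal $X'$ and $X$ at $T_2$, by continuity. From then on, each agent follows the other's original plan. The new plans are admissible.

The sum of the two utility flows changes only on $[\tau,T_2\wedge\tau')$, at times when $c_t<c_t'$. There, $u_1(c_t)+u_0(c_t')$ is replaced by $u_0(c_t)+u_1(c_t')$, which is at least as large.

If the original plans are optimal, so are the new ones, and this proves the second claim. If $\tau=0$, the richer agent now retires at time $0$. Taking suprema gives $V(x)+G(x')\ge G(x)+V(x')$.
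\end{proof}

For the converse we use the bond and the stock of Section \ref{sec:model}. Write $H_t:=e^{-(r+\theta^2/2)t-\theta B_t}$ and $\xi_t:=e^{\beta t}H_t$. We call the preferences \emph{regular} if, on $(0,\infty)$, $u_i\in C^2$, $u_i'>0>u_i''$, $u_i'(\infty)=0$ and $u_0<u_1$, and if the retiree's problem is finite in the usual sense:
\begin{equation}\label{reg}
\E\int_0^\infty e^{-\beta t}\big(|\tilde u_1(y\xi_t)|+\xi_tI_1(y\xi_t)\big)dt<\infty\qquad\text{for all }y>0 .
\end{equation}
The functions $\tilde u_i$, $I_i$ and $\Delta$ are defined as before, so $\Delta'=I_0-I_1$.

Our examples consist of a period of poorly paid work, followed by a bonus against which the agent cannot borrow. A \emph{schedule} is given by numbers $p\in(0,u_1'(0+))$ and $A,s_1>0$, and by non-increasing right-continuous step functions $\eta,\zeta:[0,s_1)\to[p,\infty)$ with
\[
\zeta(0)\ge\eta(0),\qquad w:=I_0(\zeta)-I_1(\eta)\ge0 .
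\]
Here $\eta$ and $\zeta$ represent the marginal utilities of a retiree and of a worker who consume their incomes. On a further interval $[s_1,s_2]$ we set $\eta=\zeta=p$ and $w=\big(\Delta(p)+A/(s_2-s_1)\big)/p$, taking $s_2$ so close to $s_1$ that $w>I_0(p)$ there. For $y>p$ and $s\in[0,s_2]$, put
\begin{align*}
\Gamma(y,s)&:=\int_0^s\Big\{\tilde u_0(y\wedge\zeta)+(y\wedge\zeta)\big(I_1(\eta)+w\big)-\tilde u_1(y\wedge\eta)-(y\wedge\eta)I_1(\eta)\Big\}dv,\\
E(s)&:=I_1(p)\int_s^{s_2}\big(\eta(v)-\zeta(s)\big)^+dv .
\end{align*}
On $[s_1,s_2]$, the function $\Gamma(y,\cdot)$ is affine and increases by $A$. Also $E(s)=0$ whenever $\zeta(s)\ge\eta(s)$.

For small $\varepsilon>0$, let $T:=\varepsilon s_2\wedge\inf\{t:|\xi_t-1|\ge\varepsilon^{1/4}\}$. Then $\mathbb P(T=\varepsilon s_2)\to1$ as $\varepsilon\downarrow0$. Let $(\eta_t,\zeta_t)$ equal $(\eta(t/\varepsilon),\zeta(t/\varepsilon))$ for $t<T$, and $(p,p)$ for $t\ge T$. By \eqref{reg}, the incomes
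\[
P_t:=I_1(\eta_t\xi_t),\qquad Y_t:=w(t/\varepsilon)\one_{\{t<T\}}
\]
have finite present value and define an environment. Finally, let
\[
q_t^y:=y\wedge\eta_t,\qquad x_y:=\E\int_0^\infty H_t\big(I_1(q^y_t\xi_t)-P_t\big)dt\ge0 .
\]

\begin{lemma}\label{lem:sched}
Fix a schedule and numbers $y,y'>p$. The following hold for all small $\varepsilon$.\\
(i) If $\Gamma(y,s)+E(s)\le-c_2s$ on $[0,s_2]$ for some $c_2>0$, then $V(x_y)=G(x_y)$.\\
(ii) If $\Gamma(y',s_2)>0$, then there is $x'>0$, not depending on $y$, with $V(x')>G(x')$. If $y$ is as in (i), then $(y-y')(x'-x_y)>0$.
\end{lemma}

\begin{proof}
For an admissible plan, $H_tX_t+\int_0^tH_s(c_s-P_s-Y_s\one_{\{s<\tau\}})ds$ is a supermartingale. As $X\ge0$, the integral has expectation at most $x$ at any stopping time. Let $q$ be an adapted, right-continuous, non-increasing process with values in $[p,y]$. Apply this bound at the times $\inf\{t:q_t\le v\}$ and integrate over $v\in(0,y)$. As in \cite{HPa}, we obtain
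\begin{equation}\label{weak}
J\le xy+\E\int_0^\infty e^{-\beta t}\Big\{\tilde u_{i(t)}(q_t\xi_t)+q_t\xi_t\big(P_t+Y_t\one_{\{t<\tau\}}\big)\Big\}dt,\qquad i(t):=\one_{\{t\ge\tau\}}.
\end{equation}
Let $W(y)$ be the expectation in \eqref{weak} for $\tau=0$ and $q=q^y$. The consumption $I_1(q^y_t\xi_t)$ is at least $P_t$, and it exceeds $P_t$ only when $q^y_t=y$. By martingale representation, it is financed from $x_y$ with non-negative wealth, and it attains the bound. Thus
\begin{equation}\label{W}
G(x)\le W(y)+xy\quad\text{for all }x,\qquad G(x_y)=W(y)+x_yy .
\end{equation}

(i) No wage is paid after $T$, so we may assume $\tau\le T$. Use \eqref{weak} with $q_t=y\wedge\zeta_t$ for $t<\tau$ and $q_t=q_t^y\wedge\zeta_\tau$ for $t\ge\tau$. We compare the integrand with that of $W(y)$, writing $s=\tau/\varepsilon$. Since $\xi\to1$ uniformly on $[0,T]$, the difference integrates over $[0,\tau)$ to $\varepsilon\big(\Gamma(y,s)+o(1)s\big)$. On $[\tau,T)$, the difference of the terms in braces is
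\[
\int_{q_t\xi_t}^{q_t^y\xi_t}\big(I_1(v)-P_t\big)dv\le\big(\eta(t/\varepsilon)-\zeta(s)\big)^+\big(I_1(p)+o(1)\big).
\]
After $T$ it is zero. As $E$ vanishes near $0$, we have $E(s)\le Cs$. So on every path the total difference is at most $\varepsilon\big(\Gamma(y,s)+E(s)+o(1)s\big)$, with $o(1)$ uniform over paths and plans. This is non-positive for small $\varepsilon$. Hence
\begin{equation}\label{tangent}
V(x)\le W(y)+xy\qquad\text{for all }x,
\end{equation}
and (i) follows from \eqref{W}.

(ii) Fix $0<\delta<\Gamma(y',s_2)/y'$, and let
\[
x':=\varepsilon\Big(\delta+\int_0^{s_1}\big(I_0(y'\wedge\zeta)-I_0(\zeta)\big)dv\Big).
\]
The agent holds no stock and works until $T$, consuming $I_0(y'\wedge\zeta_t)$. For small $\varepsilon$ her wealth stays non-negative, and on $\{T=\varepsilon s_2\}$,
\[
X_T\ge\varepsilon(s_2-s_1)\big(w(s_1)+I_1(p)-I_0(p)\big).
\]
She then consumes $P_t+X_T/\sqrt\varepsilon$ on $[T,T+\sqrt\varepsilon]$, and $P_t$ afterwards. After $T$, the term in braces defining $W(y')$ is $u_1(P_t)$. The extra consumption is $O(\sqrt\varepsilon)$, and $u_1'(I_1(p))=p$. So it adds a non-negative utility, which equals $(p+o(1))X_T$ with probability tending to one. Collecting terms,
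\[
\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\big(J-W(y')-x'y'\big)\ge\Gamma(y',s_2)-y'\delta>0 .
\]
Thus $V(x')>W(y')+x'y'\ge G(x')$. If $y$ is as in (i), then \eqref{W} and \eqref{tangent} give
\[
G(x_y)+y(x'-x_y)\ge V(x')>W(y')+x'y'\ge G(x_y)+y'(x'-x_y).\qedhere
\]
\end{proof}

\begin{theorem}[Characterization of the threshold rule]\label{thm:B}
For regular preferences, the following are equivalent.\\
(a) $u_1'(c)\ge u_0'(c)$ for all $c>0$.\\
(b) The threshold rule holds in every environment.\\
(c) The threshold rule holds in every environment whose market is that of Section \ref{sec:model}.\\
If (a) fails and $u_1'(0+)=\infty$, then for every $N$ there is an environment with that market in which $\cR$ has at least $N$ connected components.
\end{theorem}

\begin{proof}
Proposition \ref{prop:swap} shows that (a) implies (b), and (b) contains (c).

Suppose that $u_0'(\bar c)>u_1'(\bar c)=:y_0$ for some $\bar c>0$. Then $\Delta(y_0)>0$ and $\Delta'(y_0)>0$. Choose $0<p<y'<y<y_0$ and $A$ with $0<\Delta(y')<A<\Delta(y)$. Take $s_1=1$, $\eta=y_0$ and $\zeta=u_0'(\bar c)$, so that $w=0$ on $[0,1)$ and $E=0$. Then $\Gamma(y,s)=-\Delta(y)s$ on $[0,1]$, and
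\[
\Gamma(y,s_2)=A-\Delta(y)<0<A-\Delta(y')=\Gamma(y',s_2).
\]
Lemma \ref{lem:sched} gives $0<x_y<x'$ with $x_y\in\cR$ and $x'\notin\cR$. So (c) implies (a).

Now suppose also that $u_1'(0+)=\infty$. Then $I_1>0$ and $\Delta>0$ everywhere. Since $\Delta'(y)\to0$ as $y\to\infty$, the ratio $\Delta(y)/y$ tends to $0$. The continuous function $y\Delta'(y)/\Delta(y)$ is therefore smaller than $1$ somewhere, and we have seen that it is positive somewhere. So we can choose a new $y_0$ with
\[
\Delta'(y_0)>0,\qquad \delta_0:=\Delta(y_0)-y_0\Delta'(y_0)=u_1(I_1(y_0))-u_0(I_0(y_0))>0 .
\]
Both $I_0$ and $I_1$ are positive and $C^1$ near $y_0$. Put $\alpha_i:=-I_i'(y_0)>0$, $p:=y_0/2$, and $y_j:=y_0-j\delta$ for a small $\delta>0$. Let $[0,s_1)$ consist of consecutive intervals of lengths $\ell_1,\dots,\ell_{2N}$. On the $j$-th interval, set
\[
(\zeta,\eta)=(y_{j-1},y_j)\ \text{ for odd }j,\qquad(\zeta,\eta)=(y_j,y_{j-1})\ \text{ for even }j .
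\]
Let $A:=\int_0^{s_1}\big(u_1(I_1(\eta))-u_0(I_0(\zeta))\big)dv$. As $\delta\downarrow0$, we have $w\to\Delta'(y_0)$ on $[0,s_1)$ and $A\to\delta_0s_1$. So this is a schedule for small $\delta$.

For $y,v\in\{y_0,\dots,y_{2N}\}$, Taylor's formula gives
\[
\tilde u_i(y\wedge v)+(y\wedge v)I_i(v)=u_i(I_i(v))+\tfrac12\alpha_i\big((v-y)^+\big)^2+o(\delta^2).
\]
By the choice of $A$, it follows that for $l=1,\dots,2N$,
\[
\Gamma(y_l,s_2)=\frac{\delta^2}2\sum_{j\le l}a_{lj}\ell_j+o(\delta^2),\qquad
a_{lj}:=\begin{cases}\alpha_0(l-j+1)^2-\alpha_1(l-j)^2,&j\text{ odd},\\ \alpha_0(l-j)^2-\alpha_1(l-j+1)^2,&j\text{ even}.\end{cases}
\]
The diagonal entry $a_{ll}$ is $\alpha_0$ for odd $l$ and $-\alpha_1$ for even $l$. Choose $\ell_1,\ell_2,\dots$ successively, independently of $\delta$, so large that each sum has the sign of its last term. For small $\delta$, $\Gamma(y_l,s_2)$ is then positive for odd $l$ and negative for even $l$.

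On $[0,s_1]$ we have $\Gamma(y_l,s)=(-\delta_0+O(\delta))s$. The function $E$ is $O(\delta)$, and it vanishes on $[0,\ell_1)$ and on $[s_1,s_2]$. So for small $\delta$, Lemma \ref{lem:sched}(i) applies to $y_l$ for even $l$, and Lemma \ref{lem:sched}(ii) applies for odd $l$. For small $\varepsilon$ we obtain points $0<x_{y_2}<x_{y_4}<\dots<x_{y_{2N}}$ of $\cR$, with a point outside $\cR$ between any two of them.
\end{proof}

\begin{remark}[Economic interpretations]
Condition (a) is equivalent to $I_1\ge I_0$: at a given marginal value of wealth, consumption does not fall on retirement. It holds for an additive disutility of work, as in \cite{CS}, and it fails for the utility of \cite{GS}. For the Cobb-Douglas form of \cite{FP,DL}, in which $u_0$ is a power utility and $u_1(c)=u_0(K_0c)$ with $K_0>1$, it holds exactly when relative risk aversion is at most one. When it fails, the utility cost of working falls with wealth over some range. A reward received after the borrowing constraint has bound is worth the same to rich and poor, so the richer agent can be the more willing to work for it.
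\end{remark}

\section{Conclusions}\label{sec:concl}

Under exponential utility with non-negative consumption, an unspanned diffusive wage always makes the reservation wage non-monotone in wealth. The single critical wage of \cite{GS} becomes a band, inside which only agents of intermediate wealth retire. For general regular preferences, the threshold rule is valid for all continuous markets and all incomes exactly when retirement does not lower the marginal utility of consumption.

The two kinds of failure have different sources. Theorem \ref{thm:A} uses only uninsurable wage risk, while the examples of Theorem \ref{thm:B} use spanned incomes, including non-labor income, and a binding borrowing constraint. We have not determined whether the region in Theorem \ref{thm:A}(ii) is always an interval, or which preferences guarantee the rule when there is no non-labor income.

\end{document}
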